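# Exact Recovery Curves for Robust Feature Selection: Strong Adversaries Turn All-or-Nothing into a Staircase

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the best possible support recovery curve for sparse linear models when an ε fraction of the samples is corrupted. Without corruption and at high signal-to-noise ratio, this curve is known to jump from 0 to 1 at a critical sample size $n^*$. We prove that an oblivious adversary moves the jump to $n^*/(1-\varepsilon)$, while a strong adversary breaks it into infinitely many steps. On each step the optimal F1 score is $2/(L+1)$ for an explicit integer $L$. Under a minimum-signal condition, the optimal probability of exact recovery is $1/L$. If only labels are corrupted, the steps fill the range from $n^*/(1-\varepsilon)$ to $n^*/(1-2\varepsilon)$ and follow the generalized Singleton bound of list decoding. If features are corrupted too, they begin at $n^*/(1-\varepsilon)^2$ and follow the Johnson bound. For fixed sparsity, we also give a single-letter formula for the curve at any signal strength in generalized linear models, including logistic regression.

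## 1 INTRODUCTION

Maurya et al. [2026] study feature selection in sparse linear and logistic models with corrupted samples. They classify the literature by whether the adversary sees the clean data and whether it can alter the features. They score estimators by exact recovery rate and F1 score, and observe that their recovery curves for different dimensions $p$ collapse when plotted against $n/\log p$.

This suggests a question. *What is the best curve that any estimator can achieve, and how does each power of the adversary change it?* One might expect the usual sharp threshold, shifted to the right. That holds for oblivious adversaries and fails for strong ones. We make two contributions:

1. **Explicit curves for linear regression.** For Gaussian features, coefficients $\pm1$ and diverging signal-to-noise ratio (SNR), we compute the limiting optimal scores against three adversaries (Theorem 5.2 and Table 1). The sparsity $k$ may be fixed or as large as $p^{\theta}$ for any $\theta<1$.
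2. **A formula for generalized linear models.** For fixed $k$, real coefficients and any signal strength, the optimal recovery probability tends to $1/\Lambda$. The integer $\Lambda$, which may be infinite, is defined by a variational problem on the law of one sample (Theorem 5.5).

**Table 1:** Sample sizes at which the optimal F1 score tends to 0 or 1. Here $n^*=2k\log(p/k)/\log(1+k/\sigma^2)$. The last three rows are proved in this paper.

| Adversary | Outliers in $(y,X)$ | Score 0 below | Score 1 above | In between |
|---|---|---|---|---|
| None [Reeves et al., 2019] | (✗, ✗) | $n^*$ | $n^*$ | – |
| Huber or oblivious | (✓, ✓) | $n^*/(1-\varepsilon)$ | $n^*/(1-\varepsilon)$ | – |
| Strong | (✓, ✗) | $n^*/(1-\varepsilon)$ | $n^*/(1-2\varepsilon)$ | Singleton staircase |
| Strong | (✓, ✓) | $n^*/(1-\varepsilon)^2$ | $n^*/(1-2\varepsilon)$ | Johnson staircase |

**Challenges:** The outliers are a minority, so they cannot support a false model alone. The adversary must find false supports that already fit most clean rows by chance, and complete them so that nothing reveals which support is the original. The estimator, in turn, cannot simply list the vectors that fit most rows, because a planted row $(\mathbf 0,0)$ fits every vector.

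**Scope of Our Results:** The results are information-theoretic. Our estimators use exhaustive search, our adversaries have unlimited computation, and the clean features have independent coordinates.

### 1.1 RELATED WORKS

**Robust sparse regression:** Chen et al. [2013], Liu et al. [2020] and Liu and Novikov [2024] give efficient estimators under strong contamination. Gao [2020] and Li and Neykov [2026] study minimax rates, and Diakonikolas et al. [2026] study optimal rates when only responses are corrupted. These results leave constant factors unspecified, so they cannot distinguish the rows of Table 1.

**Adversarial contamination models:** Blanc and Valiant [2025] show that adaptive and oblivious adversaries are equivalent up to a polynomial increase in sample size. Canonne et al. [2023] separate them for mean testing. In list-decodable regression [Karmalkar et al., 2019], ambiguity arises because outliers form a majority. Here it arises at every $\varepsilon>0$, because samples are scarce.

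**List decoding:** Our step locations are the bounds of Johnson [1962] and Shangguan and Tamo [2020], and our label adversary adapts the proof of the latter. Generic Reed–Solomon codes attain the Shangguan–Tamo bound [Brakensiek et al., 2023]. The Johnson radius is known to be tight for specially constructed codes [Goldreich et al., 2000]. We find that it is exact for a random design once the adversary may edit the design. Our filters judge a candidate by how typical it makes its competitors look, an idea from arbitrarily varying channels [Csiszár and Narayan, 1988, Hughes, 1997].

#### 1.1.1 Comparison with sharp thresholds for clean data

The closest work is Reeves et al. [2019]. Following Gamarnik and Zadik [2017], they prove the all-or-nothing transition at $n^*$ for binary vectors with $k\le p^{1/2-\delta}$. Jin et al. [2011] and Scarlett and Cevher [2017] obtain exact constants for fixed $k$. None of these thresholds concerns an adaptive adversary. Luneau et al. [2020] find piecewise constant error curves for clean data when coefficients have several magnitudes. Our steps occur with a single magnitude and are created by the adversary.

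**Notation:** We write $D$ for relative entropy, $\mathrm{TV}$ for total variation distance, and $d_H$ for Hamming distance. Logarithms are natural, and $1/\infty=0$. An event holds *with high probability* if its probability tends to 1 uniformly over the parameter and the adversary.

## 2 DATA GENERATION PROCESS

**Definition 2.1 (Sparse Generalized Linear Model).** The *clean rows* $(\mathbf x^{(t)},y^{(t)})$, $t\in[n]$, are i.i.d. The $p$ coordinates of $\mathbf x$ are i.i.d. with law $\nu$, and $y$ has conditional law $f(\cdot\mid \mathbf x^\top\mathbf w^\star)$. The support $S$ of $\mathbf w^\star$ has size $k$.

**Contamination Models:** Fix $\varepsilon\in(0,1/2)$. An adversary knows $\mathbf w^\star$, may randomize, and alters at most $\varepsilon n$ rows.

- The *oblivious* adversary (ob) chooses the positions and contents of its rows independently of the clean rows.
- The *strong label* adversary (y) sees the clean rows and rewrites labels.
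- The *strong* adversary (xy) sees the clean rows and rewrites labels and features.

**Problem of Interest:** An estimator $\hat S$ knows the model apart from $\mathbf w^\star$, and may use random bits hidden from the adversary. For each contamination model we seek the limits of

$$
\mathsf{Rec}=\sup_{\hat S}\ \inf_{\mathbf w^\star,\ \text{adversary}}\Pr[\hat S=S],
\qquad
\mathsf{F1}=\sup_{\hat S}\ \inf_{\mathbf w^\star,\ \text{adversary}}\mathbb E\,\frac{2|\hat S\cap S|}{|\hat S|+k}.
$$

**Definition 2.2 (Linear Model).** Here $\nu=\mathcal N(0,1)$ and $y=\mathbf x^\top\mathbf w^\star+\mathcal N(0,\sigma^2)$, with $\mathbf w^\star$ in $\mathcal W=\{\mathbf v\in\{0,\pm1\}^p:\|\mathbf v\|_0=k\}$. We set

$$
H=k\log(p/k),\qquad I=\tfrac12\log(1+k/\sigma^2),\qquad n^*=H/I,\qquad \alpha=\lim n^*/n .
$$

## 3 OUR FILTERS

This section and the next concern the linear model. Fix a small $\eta>0$, and put $K=\sqrt{2/\eta}$ and $\bar\varepsilon=\varepsilon+\eta$. We use the following terms.

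- A vector $\mathbf v$ *fits* a set $T$ of rows if $|y^{(t)}-\mathbf v^\top\mathbf x^{(t)}|\le K\sigma$ for all $t\in T$.
- $\Phi(T)$ is the number of vectors in $\mathcal W$ that fit $T$.
- A set $T$ is *large* if $|T|\ge(1-\bar\varepsilon)n$.
- Two vectors are *far* if their Hamming distance exceeds $\eta k$.

**Definition 3.1 (Filters).** A vector $\mathbf v\in\mathcal W$ is *accepted* if it fits a large set $T$ of observed rows that meets the following requirement.

- Against (y): there is no further requirement.
- Against (xy): no vector of $\mathcal W$ far from $\mathbf v$ fits more than $(\alpha+\eta)n$ rows of $T$.
- Against (ob): every $T'\subseteq T$ satisfies
$$\Phi(T')\le e^{2\eta H}\big(1+e^{H-I|T'|}\big).\tag{1}$$

The last two requirements reject sets of rows that are too easy to fit.

## 4 OUR PROPOSED ALGORITHM

**Algorithm 1**

1. Apply the filter for the given contamination model.
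2. Let $\mathcal L$ be a maximal set of accepted vectors with pairwise Hamming distances above $2\eta k$.
3. For the F1 score, output the union of the supports in $\mathcal L$. For exact recovery, output the support of a uniformly random member of $\mathcal L$. If $\mathcal L$ is empty, output $\emptyset$.

## 5 OUR MAIN THEOREMS

**Assumption 5.1 (High SNR).** In the linear model, $n$, $p/k$ and $I$ tend to infinity, $\log I=o(\log(p/k))$, and $\alpha\in(0,\infty)$.

Examples are $k=p^\theta$ with constant $\sigma$, and fixed $k$ with $\sigma=1/\log p$. Put $\alpha_1=0$. For $L\ge2$ and $s=\lfloor L\varepsilon\rfloor$, define

$$
\alpha_L^{\rm ob}=1-\varepsilon,\qquad
\alpha_L^{\rm y}=1-\frac{L\varepsilon}{L-1},\qquad
\alpha_L^{\rm xy}=1-2\varepsilon+\frac{s(2L\varepsilon-s-1)}{L(L-1)} .
$$

**Theorem 5.2 (Staircase).** *Let Assumption 5.1 hold, and fix one of the three contamination models. Suppose that $\alpha$ equals none of its thresholds, and let $L=\sup\{\ell:\alpha_\ell<\alpha\}$. Then:*

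1. $\mathsf{F1}\to 2/(L+1)$.
2. $\limsup\mathsf{Rec}\le1/L$.
3. *There is a constant $\sigma_0(\varepsilon,\alpha)>0$ such that $\mathsf{Rec}\to1/L$ whenever $\sigma\le\sigma_0$.*

The proof is in Appendices 9 and 10. Huber's model has the oblivious threshold, as one sees by conditioning on its $(\varepsilon+o(1))n$ outlier positions.

**Interpretation of Theorem 5.2.** The sequences $\alpha^{\rm y}_L$ and $\alpha_L^{\rm xy}$ both start at $1-2\varepsilon$. They are nondecreasing and approach $1-\varepsilon$ and $(1-\varepsilon)^2$ strictly from below, so each has infinitely many distinct values. Thus feature corruption costs no more than label corruption if one demands a perfect score. It costs strictly more if one asks for any positive score. Some bound on $\sigma$ is needed in part 3, since moving one nonzero coefficient changes the law of a row by only $O(1/\sigma)$ in total variation.

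**Corollary 5.3 (Trimmed MLE).** *Let Assumption 5.1 hold with $\alpha<1-2\varepsilon$. Any global maximizer over $\mathcal W$ of the trimmed likelihood that keeps $n-\lfloor\varepsilon n\rfloor$ rows has expected F1 score tending to 1. For $\alpha>1-2\varepsilon$, no estimator achieves this against either strong adversary.*

We next allow any signal strength. Fix $k$, $\nu$ and $f$, with $f(\cdot\mid\theta)$ weakly continuous in $\theta$. Call a vector *admissible* if it has exactly $k$ nonzero entries, all in a fixed compact set $\mathcal V\subset\mathbb R\setminus\{0\}$. For admissible $\mathbf w\in\mathbb R^d$, let $P_{\mathbf w}$ be the law of a clean row with $d$ features. For a law $Q$ of a row, let $Q^U$ be the marginal of $(\mathbf x_U,y)$.

**Definition 5.4 (Confusion Number).** A law $Q$ is *$R$-typical* for an admissible $\mathbf w\in\mathbb R^d$ with support $S$ if

$$
D\big(Q^{S\cup A}\,\|\,P_{\mathbf w}^{S\cup A}\big)\le|A|R\quad\text{for all }A\subseteq[d]\setminus S,\text{ including }A=\emptyset .
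$$

Let $\Lambda(R,\varepsilon)$ be the supremum of those $L$ for which there exist admissible $\mathbf w_1,\dots,\mathbf w_L\in\mathbb R^d$ with distinct supports, laws $Q_i$ that are $R$-typical for $\mathbf w_i$, and one law $M$ with $\mathrm{TV}(M,Q_i)\le\varepsilon$ for all $i$. One may take $d=kL$, by dropping unused coordinates or adding independent ones.

**Theorem 5.5 (Generalized Linear Models).** *Let $\mathbf w^\star$ range over admissible vectors, and let $n\to\infty$ with $(\log p)/n\to R\in(0,\infty)$. Against the strong adversary (xy), for every $\varepsilon'<\varepsilon$,*

$$
\frac1{\Lambda(R,\varepsilon)}\le\liminf\mathsf{Rec}\le\limsup\mathsf{Rec}\le\frac1{\Lambda(R,\varepsilon')} .
$$

*Since $\Lambda$ is monotone in $\varepsilon$, for each $R$ we have $\mathsf{Rec}\to1/\Lambda(R,\varepsilon)$ for all but countably many $\varepsilon$.*

The proof is in Appendix 11.

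## 6 PROOF SKETCH

There are about $e^H$ candidate vectors. A far candidate fits a clean row with probability about $e^{-I}$, so it can fit up to $n^*\approx\alpha n$ clean rows by chance.

Suppose that $L$ candidates remain plausible, and that candidate $i$ regards a set $G_i$ of $(1-\varepsilon)n$ rows as clean. If $i$ is right, then candidate $j$ fits $G_i\cap G_j$ by chance, so $|G_i\cap G_j|\le\alpha n$. The Johnson bound says exactly when such sets exist. A soft covering argument shows that the strong adversary can realize any such system of sets.

A label adversary faces an extra constraint. It can make one candidate fit a rewritten row, but every further candidate must agree on that row by chance. Counting all the coincidences gives $L(1-\varepsilon)n-n\le(L-1)\alpha n$, which is the generalized Singleton bound. This count needs the candidates to be affinely independent, which we prove by induction from sparsity.

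## 7 WORKED EXAMPLES

### 7.1 LINEAR REGRESSION

**Table 2:** Limits of $(\mathsf{Rec},\mathsf{F1})$ given by Theorem 5.2, for $\varepsilon=0.2$ and $\sigma\le\sigma_0$.

| $n/n^*$ | 1.2 | 1.4 | 1.5 | 1.65 | 1.7 |
|---|---|---|---|---|---|
| Oblivious | (0, 0) | (1, 1) | (1, 1) | (1, 1) | (1, 1) |
| Strong, labels | (0, 0) | (1/3, 1/2) | (1/2, 2/3) | (1/2, 2/3) | (1, 1) |
| Strong, labels and features | (0, 0) | (0, 0) | (0, 0) | (1/5, 1/3) | (1, 1) |

### 7.2 LOGISTIC REGRESSION

Intermediate steps also occur at bounded signal strength.

**Proposition 7.1.** *Consider logistic regression with $k=1$, $\mathcal V=\{b\}$ for some $b>0$, and features uniform on $\{\pm1\}$. Let $q=1/(1+e^b)$, assume $q+2\varepsilon<1/2$, and put $R_2=\log2-h(q+2\varepsilon)$, where $h$ is the binary entropy. Against the strong adversary, $\mathsf{Rec}\to1$ for $R<R_2$, and $\mathsf{Rec}\to1/2$ for all $R$ in some nonempty interval $(R_2,R_2+\delta)$.*

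## 8 CONCLUSION & FUTURE WORK

In the high-SNR linear model, adaptivity changes the shape of the optimal recovery curve, and access to the features determines where its steps lie. We have not evaluated $\Lambda$ in closed form for Gaussian features at bounded SNR. Correlated designs also remain open, as do the curves for computationally bounded estimators or adversaries.

# Supplementary Material

## 9 PROOFS RELATED TO THE FILTERS

We start with the Johnson bound and its equality case.

**Lemma 9.1.** *If $L\ge2$ events $G_1,\dots,G_L$ each have probability at least $1-\varepsilon$, then $\max_{i\ne j}\Pr[G_i\cap G_j]\ge\alpha_L^{\rm xy}(\varepsilon)$. There are events of probability $1-\varepsilon$ for which every pairwise intersection has exactly this probability.*

*Proof.* After enlarging the probability space, shrink each event to probability $1-\varepsilon$. Let $N$ count the events that fail, so $\mathbb EN=L\varepsilon$. The average pairwise intersection has probability
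$$1-2\varepsilon+\frac{\mathbb E[N(N-1)]}{L(L-1)}.$$
The inequality $(N-s)(N-s-1)\ge0$ gives $\mathbb E[N(N-1)]\ge s(2L\varepsilon-s-1)$. For equality, take $N\in\{s,s+1\}$ with mean $L\varepsilon$, and let a uniformly random set of $N$ events fail. □

In particular, $\alpha_L^{\rm xy}$ is nondecreasing in $L$. It is strictly below $(1-\varepsilon)^2$, because the inequality above is strict for independent events. The formula shows that it is continuous in $\varepsilon$ and tends to $(1-\varepsilon)^2$.

In the rest of this appendix, Assumption 5.1 holds, $\alpha<1$, and $\eta$ is small in terms of $\varepsilon$ and $\alpha$. We have

$$
nI=(1+o(1))H/\alpha,\qquad n=o(H),\qquad k=o(H).
$$

Thus any factor $e^{O(n+k)}$, such as the number of sets of rows, is $e^{o(H)}$.

### 9.1 THE CLEAN SAMPLE

**Lemma 9.2.** *With high probability, the clean rows have the following properties.*

(a) *$\mathbf w^\star$ fits all but $\eta n$ of them.*

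(b) *No vector of $\mathcal W$ far from $\mathbf w^\star$ fits more than $(\alpha+\eta)n$ of them.*

(c) *Every set $T'$ of them satisfies (1).*

(d) *Let $c=(1-2\varepsilon)/2$. If $\sigma\le\sigma_0:=4^{-1/c}K^{-2}$, then no $\mathbf v\in\mathcal W$ with $0<d_H(\mathbf v,\mathbf w^\star)\le2\eta k$ fits $cn$ or more of them.*

*Proof.* For $u=O(k)$, the number of sets of at most $u$ columns is at most
$$(ep/u)^u\le e^{uH/k+k}.\tag{2}$$
Hence $|\mathcal W|\le e^{H+o(H)}$, and at most $e^{\eta H+o(H)}$ vectors are not far from $\mathbf w^\star$.

A vector at Hamming distance $\ell$ from $\mathbf w^\star$ has Gaussian residuals with variance at least $\ell$. It therefore fits each clean row with probability at most $K\sigma/\sqrt\ell$. For a far vector $\mathbf v$ and a fixed set $T$ of clean rows, this gives
$$\Pr[\mathbf v\text{ fits }T]\le e^{-I|T|+o(H)}.\tag{3}$$

(a) Each row fails independently, with probability at most $K^{-2}=\eta/2$.

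(b) By (3) and a union bound, the failure probability is at most $e^{H-(\alpha+\eta)H/\alpha+o(H)}\to0$.

(c) The vectors that are not far contribute at most $e^{2\eta H}$ to $\Phi(T')$. The far vectors contribute at most $e^{H-I|T'|+o(H)}$ in expectation. Markov's inequality and a union bound over $T'$ give failure probability at most $e^{-2\eta H+o(H)}$.

(d) Fix $1\le\ell\le2\eta k$ and put $\lambda=1+\log(k/\ell)$. The number of vectors at distance $\ell$ is at most $(2ep/\ell)^\ell\le(p/k)^{2\lambda\ell}$. Since $\log(\ell/\sigma^2)\ge1$, we have $I\le\log(k/\sigma^2)\le\lambda\log(\ell/\sigma^2)$. Also $nI\ge H$ eventually. So each such vector fits $cn$ rows with probability at most
$$
2^n\big(K\sigma/\sqrt\ell\big)^{cn}\le(\sigma^2/\ell)^{cn/4}\le e^{-cH/(4\lambda)}.
$$
For small $\eta$ we have $\lambda^2\ell/k\le c/16$, so the last expression is at most $(p/k)^{-4\lambda\ell}$. The total failure probability is at most $\sum_{\ell\ge1}(k/p)^{2\ell}\to0$. □

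By (a), the unaltered rows that $\mathbf w^\star$ fits form a large set. By (b) and (c), this set meets all the requirements of Definition 3.1. So each filter accepts $\mathbf w^\star$ with high probability. It remains to bound the size of the list.

### 9.2 THE STRONG AND OBLIVIOUS ADVERSARIES

**Lemma 9.3.** *If $\alpha<\alpha_{L+1}^{\rm xy}(\varepsilon)$, the (xy) filter gives $|\mathcal L|\le L$ on every data set.*

*Proof.* Suppose that $L+1$ pairwise far vectors are accepted, with large sets $T_1,\dots,T_{L+1}$. For $j\ne i$, the $j$th vector fits $T_i\cap T_j$, so the requirement on $T_i$ gives $|T_i\cap T_j|\le(\alpha+\eta)n$. Lemma 9.1 then gives $\alpha+\eta\ge\alpha^{\rm xy}_{L+1}(\bar\varepsilon)$, which is false for small $\eta$. □

**Lemma 9.4.** *If $\alpha<1-\varepsilon$ and the adversary is oblivious, the (ob) filter gives $|\mathcal L|\le1$ with high probability.*

*Proof.* Condition on the set $B$ of altered rows and on their contents. The remaining rows are still i.i.d. and clean. Consider a large set $T$ for which $T\cap B$ satisfies (1). This property is determined by the conditioning. By (3), the expected number of vectors far from $\mathbf w^\star$ that fit $T$ is at most
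$$
\Phi(T\cap B)\,e^{-I|T\setminus B|+o(H)}\le e^{2\eta H+o(H)}\big(e^{-I|T\setminus B|}+e^{H-I|T|}\big).
$$
Here $|T\setminus B|\ge(1-2\varepsilon-\eta)n$ and $|T|\ge(1-\bar\varepsilon)n$, so the bound is $e^{-\Omega(H)}$ for small $\eta$. After a union bound over $T$, every accepted vector is within $\eta k$ of $\mathbf w^\star$. Any two accepted vectors are then within $2\eta k$. □

### 9.3 THE LABEL ADVERSARY

Fix $L$. A *family* is a tuple $(\mathbf v_0,\dots,\mathbf v_r)$ of pairwise far vectors of $\mathcal W$, with $\mathbf v_0=\mathbf w^\star$ and $r\le L$. The *overlap* of any collection of vectors of $\mathcal W$ is
$$\Delta=(\text{number of vectors})-\tfrac1k\,|\text{union of their supports}|.$$
It is nonnegative and cannot decrease when a vector is added.

**Lemma 9.5 (Small overlap forces independence).** *For $\gamma<1$ there is $\kappa=\kappa(\gamma,\eta,L)>0$ with the following property. Suppose that deleting any one of $\mathbf v_1,\dots,\mathbf v_r$ from a family leaves overlap at most $\gamma$. Then*
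$$
\Big\|\sum_{j=0}^ra_j\mathbf v_j\Big\|_2^2\ge\kappa k\sum_{j=0}^ra_j^2\qquad\text{whenever }\sum_{j=0}^r a_j=0.\tag{4}
$$

*Proof.* For each nonzero $z\in\{0,\pm1\}^{r+1}$, let $k\mu(z)$ be the number of coordinates at which the vectors take the values $z$. View $\mathbf v_j$ as the function $z\mapsto z_j$ in $L^2(\mu)$. The hypotheses say that each support has mass 1, that any two vectors differ on mass at least $\eta$, and that the stated overlaps are at most $\gamma$. These conditions define a compact polytope of measures $\mu$, independent of $p$ and $k$. By continuity, it suffices to prove affine independence at each point of this polytope.

Suppose that $\mathcal C$ is a minimal affinely dependent subcollection. The vectors are distinct points of the unit sphere, so no three are collinear, and $|\mathcal C|\ge4$. All coefficients in the dependence are nonzero. Hence every $z$ of positive mass that lies in the support of one member of $\mathcal C$ lies in the supports of at least two. The union of these supports thus has mass at most $|\mathcal C|/2$.

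Delete a member other than $\mathbf v_0$ from $\mathcal C$. The rest has overlap at least $|\mathcal C|-1-|\mathcal C|/2\ge1$. Since overlap is monotone, this contradicts $\gamma<1$. □

**Lemma 9.6.** *If $\alpha<\alpha^{\rm y}_{L+1}$ and only labels are altered, the (y) filter gives $|\mathcal L|\le L$ with high probability.*

*Proof.* Choose $\eta$ so small that
$$
L\alpha<L(1-\bar\varepsilon)-\bar\varepsilon-\eta,\qquad\gamma:=\frac{\bar\varepsilon+\eta}{1-\bar\varepsilon}<1,\tag{5}
$$
and take $\kappa$ from Lemma 9.5. We first show that, with high probability, every family of accepted vectors that satisfies (4) obeys
$$\alpha(r-\Delta)>r(1-\bar\varepsilon)-\bar\varepsilon-\eta.\tag{6}$$

For such a family, let $J_t$ index the members that fit row $t$. Each member fits a large set, so
$$\sum_t(|J_t|-1)_+\ge\big(r(1-\bar\varepsilon)-\bar\varepsilon\big)n .$$
Whatever the label of row $t$ is, the numbers $\mathbf v_j^\top\mathbf x^{(t)}$ for $j\in J_t$ lie within $2K\sigma$ of one another. This last event depends only on the unaltered features.

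Fix a family satisfying (4) and fix the sets $J_t$. If $J_t\neq\emptyset$, the differences from one member of $J_t$ form a Gaussian vector of dimension $|J_t|-1$. By (4), its covariance is at least $\kappa k$ times the identity. So the event for row $t$ has probability at most $(Ce^{-I})^{(|J_t|-1)_+}$, for a constant $C$. The rows are independent.

A family with overlap $\Delta$ uses $(r-\Delta)k$ columns outside $S$. By (2), there are at most $e^{(r-\Delta)H+o(H)}$ such families. There are $e^{o(H)}$ choices of $r$, $\Delta$ and $(J_t)_t$. A union bound shows that (6) fails with probability at most $e^{-\eta H/\alpha+o(H)}$.

We now prove by induction on $r$ that every family of accepted vectors satisfies (4) and has $\Delta\le\gamma$. The case $r=0$ is trivial. For $r\ge1$, the induction hypothesis and Lemma 9.5 give (4), and hence (6). Since $\alpha<1-\bar\varepsilon$ and $r-\Delta\ge0$, inequality (6) gives $(1-\bar\varepsilon)\Delta<\bar\varepsilon+\eta$. This completes the induction.

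For $r=L$, inequality (6) contradicts (5). So no family of $L+1$ accepted vectors exists. Finally, at most one member of $\mathcal L$ is within $\eta k$ of $\mathbf w^\star$. If $|\mathcal L|>L$, then $L$ of its members would form such a family together with $\mathbf w^\star$. □

### 9.4 ACHIEVABILITY IN THEOREM 5.2 AND COROLLARY 5.3

There is nothing to prove if $L=\infty$. Otherwise $\alpha<\alpha_{L+1}$, and with high probability $\mathbf w^\star$ is accepted and $|\mathcal L|\le L$. By maximality, some member of $\mathcal L$ is within $2\eta k$ of $\mathbf w^\star$. The union of the supports has at most $Lk$ elements, of which at least $(1-2\eta)k$ lie in $S$. Its F1 score is at least $2(1-2\eta)/(L+1)$. Letting $\eta\to0$ gives the lower bound in part 1.

For part 3, keep $\eta$ fixed. Every accepted vector fits at least $(1-2\varepsilon-\eta)n\ge cn$ clean rows. By Lemma 9.2(d), the nearby member of $\mathcal L$ is $\mathbf w^\star$ itself. It is chosen with probability at least $1/L$.

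For the corollary, compare the trimmed maximizer with $\mathbf w^\star$ on unaltered rows. With high probability, its retained squared residuals sum to at most $2n\sigma^2$. At most $\eta n$ of these residuals exceed $K\sigma$, so it fits at least $(1-2\varepsilon-\eta)n>(\alpha+\eta)n$ clean rows. By Lemma 9.2(b) it is within $\eta k$ of $\mathbf w^\star$, and $\eta$ is arbitrary. The negative statement is the case $L=2$ of the next appendix. □

## 10 CONSTRUCTION OF THE ADVERSARIES

### 10.1 CONFUSION AND SOFT COVERING

**Lemma 10.1 (Confusion).** *Let a data set $\mathcal D$ and parameters $\mathbf v_1,\dots,\mathbf v_L$, with supports $S_1,\dots,S_L$, be jointly distributed. Suppose that for each $i$ there is an allowed adversary such that, when $\mathbf w^\star$ has the law of $\mathbf v_i$, the pair ($\mathbf w^\star$, observed data) is within $o(1)$ of $(\mathbf v_i,\mathcal D)$ in total variation.*

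1. *If the $S_i$ are distinct with high probability, then $\mathsf{Rec}\le1/L+o(1)$.*
2. *If $\frac1k\sum_{i<j}|S_i\cap S_j|\to0$ in probability, then $\mathsf{F1}\le2/(L+1)+o(1)$.*

*Proof.* Up to $o(1)$, the worst-case score of an estimator is at most the expected score of $\hat S(\mathcal D)$ against $S_i$, averaged over $i$. The set $\hat S$ equals at most one of several distinct supports, which proves part 1. For part 2, use
$$\sum_i|\hat S\cap S_i|\le\min(|\hat S|,Lk)+\sum_{i<j}|S_i\cap S_j|$$
together with $\min(u,Lk)/(u+k)\le L/(L+1)$ for $u\ge0$. □

The next lemma is a form of soft covering [Wyner, 1975]. Its proof follows the Jensen argument of Hayashi [2006] and Hou and Kramer [2013].

Let $\zeta$ be side information, and let $X$ be an $n$-row matrix with $r$ blocks of $m$ columns. Under the *null* law, the entries of $X$ are i.i.d. from $\nu$ and independent of $\zeta$. Under the *planted* law, $\zeta$ has the same distribution, and an independent uniform $\pi\in[m]^r$ selects one column per block. Given $\zeta$, the selected columns $X_\pi$ have density $F$ relative to their null law, and the other columns are null. For $A\subseteq[r]$, let $F_A$ be the marginal density of the selected columns in the blocks $A$, evaluated at those columns.

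The likelihood ratio of $(\zeta,X)$ is $Z=m^{-r}\sum_{\pi'}F(X_{\pi'})$. Let $Z_A$ be the part of this expression that comes from those $\pi'$ agreeing with $\pi$ exactly on $A$.

**Lemma 10.2.** *With expectations under the planted law,*
$$
\mathbb E[Z_A\mid\zeta,\pi,X_\pi]\le m^{-|A|}F_A,\qquad
D(\text{planted}\,\|\,\text{null})\le\mathbb E\log\sum_{A}m^{-|A|}F_A ,
$$
*where the divergence is between the laws of $(\zeta,X)$.*

*Proof.* For each $\pi'$ counted by $Z_A$, integrating out the unselected columns turns $F(X_{\pi'})$ into $F_A$. There are at most $m^{r-|A|}$ such $\pi'$. The divergence is $\mathbb E\log Z$, so the second claim follows from the conditional Jensen inequality. □

For the linear model, take $r=k$ and $m=\lfloor p/(kL)\rfloor$ with $L\ge1$ fixed. Let $\zeta$ consist of i.i.d. $\mathcal N(0,k+\sigma^2)$ labels. To *plant on* a set of rows means the following. In each of those rows, draw the $k$ selected entries from the law of $(x_1,\dots,x_k)$ given $y$, in the model $y=x_1+\dots+x_k+\mathcal N(0,\sigma^2)$. All other entries are null.

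**Lemma 10.3.** *Let Assumption 5.1 hold, fix $\delta\in(0,1)$, and plant on $n'\le(1-\delta)n^*$ rows.*

(a) *$D(\text{planted}\,\|\,\text{null})=o(n)$.*

(b) *If $\pi'$ is drawn from the posterior of $\pi$ given $(\zeta,X)$, the fraction of blocks in which $\pi'$ and $\pi$ agree tends to 0 in probability.*

Part (b) is a version of the "nothing" theorem of Reeves et al. [2019] for this block prior.

*Proof.* Let $|A|=a\ge1$. The density of $\mathbf x_A$ given $y$, relative to its null law, depends on $\mathbf x_A$ only through $\sum_{j\in A}x_j$. This sum has correlation $\rho=\sqrt{a/(k+\sigma^2)}$ with $y$. Diagonalizing the bivariate normal law shows that the log density of one planted row is distributed as
$$-\tfrac12\log(1-\rho^2)+\tfrac\rho2(g_1^2-g_2^2),$$
where $g_1,g_2$ are independent standard normals. By convexity in $a$, the first term is at most $aI/k$. Moreover,
$$\mathbb E\,e^{\rho(g_1^2-g_2^2)/4}=(1-\rho^2/4)^{-1/2}\le e^{a/(6k)}.$$
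Therefore $\mathbb E(m^{-|A|}F_A)^{1/2}\le\vartheta^{|A|}$, where eventually
$$
\vartheta:=m^{-1/2}\exp\Big(\frac{n'}{k}\Big(\frac I2+\frac16\Big)\Big)\le(p/k)^{-\delta/4}.
$$

(a) Lemma 10.2, subadditivity of the square root, and Jensen's inequality give
$$D\le2\log\sum_A\vartheta^{|A|}\le2k\vartheta.$$
This is $o(n)$, because $k/n=O(I)$ and $I=(p/k)^{o(1)}$.

(b) Fix $\tau>0$. The posterior probability of at least $\tau k$ agreements is $Z_+/Z$, where $Z_+=\sum_{|A|\ge\tau k}Z_A$. Lemma 10.2 gives $\mathbb EZ_+^{1/2}\le(2\vartheta^\tau)^k\to0$. Since $Z$ is a likelihood ratio, $\Pr[Z\le z]\le z$ under the planted law. So $Z_+/Z\to0$ in probability. □

### 10.2 UPPER BOUNDS IN THEOREM 5.2

It suffices to verify the hypotheses of Lemma 10.1 for each finite $L\ge2$ with $\alpha_L<\alpha$.

**A common core.** Split the columns into $k$ blocks of size $\lfloor p/k\rfloor$, leaving any remainder unused. Let $\mathbf v_1$ be the indicator of one uniform column from each block. Given a set $T_0$ with $|T_0|\le(1-\delta)n^*$, generate its rows from the clean model with parameter $\mathbf v_1$. Then draw $\mathbf v_2,\dots,\mathbf v_L$ independently from the posterior given these rows.

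Conditionally on the core rows, all $L$ vectors are i.i.d. Hence each $\mathbf v_i$, together with the core rows, has the clean joint law. By Lemma 10.3(b), the pairwise intersections of their supports are $o(k)$ in probability.

**Oblivious adversary.** Take $|T_0|=n-\lfloor\varepsilon n\rfloor$. Since $\alpha>1-\varepsilon$, this is at most $(1-\delta)n^*$ for some $\delta>0$. Let all other rows of $\mathcal D$ be zero. For every $i$, the adversary that zeroes those rows produces the law of $(\mathbf v_i,\mathcal D)$ exactly.

**Label adversary.** Take disjoint sets $T_1,\dots,T_L$ of size $\lfloor\varepsilon n/(L-1)\rfloor$, and let $T_0$ be the rest. Then $|T_0|=\alpha^{\rm y}_Ln+O(1)\le(1-\delta)n^*$ for some $\delta>0$. Complete $\mathcal D$ by generating the rows in $T_j$ from the clean model with parameter $\mathbf v_j$.

When $\mathbf w^\star$ plays the role of $\mathbf v_i$, the adversary draws the other vectors from the posterior given the core rows. For each $j\ne i$ and $t\in T_j$, it replaces the label by $\mathbf v_j^\top\mathbf x^{(t)}$ plus fresh noise. The features outside $T_0$ are independent of all the vectors, so this produces the law of $(\mathbf v_i,\mathcal D)$ exactly. At most $\varepsilon n$ labels change.

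**Strong adversary.** We use Marton's inequality [Marton, 1986; Boucheron et al., 2013, Chapter 8]. It states that if $P$ is a product law on $n$ rows and $Q$ is any law, there is a coupling of $P$ and $Q$ under which the expected number of differing rows is at most $\sqrt{nD(Q\|P)/2}$.

Choose $\varepsilon'<\varepsilon$ with $\alpha_L^{\rm xy}(\varepsilon')<\alpha$. Rounding the equality case of Lemma 9.1 gives sets $G_1,\dots,G_L\subseteq[n]$ and $\delta>0$ with
$$|G_i|\ge(1-\varepsilon')n-O(1),\qquad|G_i\cap G_j|\le(1-\delta)n^*\quad(i\ne j).$$

Split the columns into $L$ groups, each consisting of $k$ blocks of size $\lfloor p/(kL)\rfloor$. Leftover columns are null. Let $\mathbf v_j$ be the indicator of one uniform column from each block of group $j$. These supports are disjoint. Draw i.i.d. $\mathcal N(0,k+\sigma^2)$ labels, and define data sets by planting independently in the groups:

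- In $\mathcal D$, group $j$ is planted on $G_j$, for every $j$.
- In $\mathcal D_i$, group $i$ is planted on all rows, and each group $j\ne i$ is planted on $G_i\cap G_j$.

Fix $i$ and condition on $\mathbf v_i$. If the groups $j\ne i$ were null, $\mathcal D_i$ would have exactly the clean law. The groups are independent given the labels, so their divergences add. By Lemma 10.3(a), the law of $\mathcal D_i$ has divergence $o(n)$ from the clean law.

The adversary acts in three steps.

1. It uses Marton's coupling to turn the clean data into a sample of $\mathcal D_i$. This changes $o(n)$ rows in probability.
2. It draws $(\mathbf v_j)_{j\ne i}$ from their conditional law given $\mathbf v_i$ and $\mathcal D_i$.
3. It redraws the rows outside $G_i$ from their law in $\mathcal D$, given all $L$ vectors.

Given the vectors, the rows are independent in both $\mathcal D_i$ and $\mathcal D$. Each row in $G_i$ has the same law in both, because the same groups are planted on it. So the result has exactly the law of $(\mathbf v_i,\mathcal D)$.

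With high probability, at most $\varepsilon'n+o(n)\le\varepsilon n$ rows change. Otherwise the adversary leaves the data untouched, which costs $o(1)$ in total variation. Lemma 10.1 now completes the proof of Theorem 5.2. □

## 11 GENERALIZED LINEAR MODEL PROOFS

### 11.1 UPPER BOUND IN THEOREM 5.5

Let $\mathbf w_i$, $Q_i$ and $M$ witness $\Lambda(R,\varepsilon')\ge L$ in dimension $d$. Split the columns into $d$ blocks of size $m=\lfloor p/d\rfloor$, and select one uniform column per block. Let $\mathbf v_i$ be $\mathbf w_i$ placed on the selected columns. In $\mathcal D$, the selected entries and the label of each row are drawn independently from $M$. All other entries are i.i.d. from $\nu$. Define $\mathcal D_i$ in the same way with $Q_i$.

Condition on $\mathbf v_i$, and let $S_i\subseteq[d]$ be the support of $\mathbf w_i$. By typicality with $A=\emptyset$, the labels and the support columns of $\mathcal D_i$ have their clean law. Take these as $\zeta$ in Lemma 10.2, applied to the other $d-k$ blocks. By the law of large numbers in $L^1$,
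$$
\tfrac1n\log F_A\to D\big(Q_i^{S_i\cup A}\|P_{\mathbf w_i}^{S_i\cup A}\big)\le|A|R .
$$
Also $\frac1n\log m\to R$. So the divergence of $\mathcal D_i$ from the clean law is at most
$$d\log2+\sum_A\mathbb E\big(\log F_A-|A|\log m\big)_+=o(n).$$

The adversary applies Marton's coupling to obtain $\mathcal D_i$, and draws the positions of the other selected columns from their conditional law. It then passes each row through a maximal coupling of $Q_i$ and $M$. This produces the law of $(\mathbf v_i,\mathcal D)$ and changes at most $\varepsilon'n+o(n)$ rows with high probability. Apply Lemma 10.1 as before. □

### 11.2 LOWER BOUND IN THEOREM 5.5

Assume $L=\Lambda(R,\varepsilon)<\infty$, and put $d=k(L+1)$. Compactify each coordinate using $\arctan$, and give laws the resulting Wasserstein-1 metric. The space of laws is then compact, and its balls are convex.

Call $Q$ *$\delta$-nearly typical* for $\mathbf w$ if, for each $A$ as in Definition 5.4, the marginal $Q^{S\cup A}$ is within distance $\delta$ of a law whose divergence from $P_{\mathbf w}^{S\cup A}$ is at most $|A|R+\delta$.

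**Lemma 11.1.** *There is $\delta>0$ such that no law $M$ is within total variation $\varepsilon$ of $\delta$-nearly typical laws for $L+1$ admissible vectors in $\mathbb R^d$ with distinct supports. In particular, $\Lambda(R',\varepsilon)=L$ for $R\le R'\le R+\delta/d$.*

*Proof.* Otherwise take counterexamples with $\delta\to0$. Along a subsequence, the supports are constant and all the vectors and laws converge. The map $\mathbf w\mapsto P_{\mathbf w}$ is weakly continuous. Both $D$ and $\mathrm{TV}$ are jointly lower semicontinuous. Hence the limits $Q_i$ are $R$-typical and satisfy $\mathrm{TV}(M,Q_i)\le\varepsilon$.

Each $Q_i$ has finite divergence from $P_{\mathbf w_i}$, so it has no mass at infinity. Moving any mass of $M$ at infinity to the origin therefore does not increase $\mathrm{TV}(M,Q_i)$. This gives $\Lambda(R,\varepsilon)\ge L+1$, a contradiction. The last claim holds because $R'$-typical laws are $\delta$-nearly typical. □

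Fix this $\delta$. Accept a support if it carries an admissible vector $\mathbf w$ with the following property. For every set $U$ of $d$ columns containing the support, the observed empirical law of $(\mathbf x_U,y)$ is within total variation $\varepsilon$ of a law that is $\delta$-nearly typical for $\mathbf w$. Any $L+1$ supports lie in a common $U$, so by Lemma 11.1 at most $L$ supports are accepted.

To show that $S$ is accepted, we use a bound of Csiszár [1984]. The empirical law of $n$ independent draws from $P$ lies in a weakly closed convex set $\Gamma$ with probability at most $\exp(-n\inf_{Q\in\Gamma}D(Q\|P))$.

Cover the space of laws by finitely many closed balls of diameter at most $\delta$. Let $N_\delta$ bound their number in all dimensions up to $d+1$. Then, except with probability $N_\delta e^{-nr}$, the empirical law is within $\delta$ of a law with divergence at most $r$ from $P$.

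Apply this to the clean rows restricted to $(\mathbf x_{S\cup A},y)$, with $r=|A|R+\delta$, for every $A\subseteq[p]\setminus S$ with $|A|\le d-k$. The total failure probability is at most
$$N_\delta\sum_{a=0}^{d-k}p^ae^{-n(aR+\delta)}\to0.$$
The observed and clean empirical laws differ by at most $\varepsilon$ in total variation. So $S$ is accepted with high probability, and a uniformly random accepted support is correct with probability at least $1/L-o(1)$. □

### 11.3 PROOF OF PROPOSITION 7.1

Write $q'=q+2\varepsilon$ and $a_j=\mathbf 1\{x_j\ne2y-1\}$. Under the clean law with support $\{i\}$, the label and the bits $a_j$ are independent. The bit $a_i$ has mean $q$, and all the others are fair.

**One support below $R_2$.** Suppose that $Q_i$ and $Q_j$ belong to a configuration as in Definition 5.4. Then $Q_j(a_j=1)=q$ and $\mathrm{TV}(Q_i,Q_j)\le2\varepsilon$, so $Q_i(a_j=1)\le q'$. Data processing gives $R\ge\log2-h(q')=R_2$. Hence $\Lambda(R,\varepsilon)=1$ for $R<R_2$.

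**Two supports at $R_2$.** Let $Q_1$ and $Q_2$ keep the label fair and all bits independent, with $(a_1,a_2)$ having means $(q,q')$ and $(q',q)$ respectively. Both laws are $R_2$-typical. Their total variation distance is $q'(1-q)-q(1-q')=2\varepsilon$, so their midpoint serves as $M$.

**Three supports are impossible at $R_2$.** Suppose otherwise. The first step forces $Q_i(a_j=1)=q'$ for all $j\ne i$. The divergence from a product law is at least the sum of the marginal divergences, with equality only for a product law. Typicality with $|A|=2$ therefore makes $a_1,a_2,a_3$ independent under each $Q_i$.

The number $M(a_j=1)$ is within $\varepsilon$ of both $q$ and $q'$, so it equals $q+\varepsilon$. Thus $M-Q_1$ gives mass $\varepsilon$ to $\{a_1=1\}$, and mass $-\varepsilon$ to each of $\{a_2=1\}$ and $\{a_3=1\}$. Its positive and negative parts each have mass at most $\varepsilon$. They must then be concentrated on the patterns $(1,0,0)$ and $(0,1,1)$ respectively. Likewise, $M-Q_2$ is concentrated on $(0,1,0)$ and $(1,0,1)$. Computing $M(1,0,0)$ in both ways gives
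$$
\varepsilon=Q_2(1,0,0)-Q_1(1,0,0)=(1-q')\big(q'(1-q)-q(1-q')\big)=2\varepsilon(1-q').
$$
This forces $q'=1/2$, a contradiction.

So $\Lambda(R_2,\varepsilon)=2$, and Lemma 11.1 gives $\Lambda(R,\varepsilon)=2$ on an interval to the right of $R_2$. For each $R>R_2$, the two-support construction also works for some $\varepsilon'<\varepsilon$, by continuity of $h$. Theorem 5.5 now gives both limits. □
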